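# A Short Convergence Proof for Fairness and Goodness in Weighted Signed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fairness-Goodness Algorithm (FGA) of Kumar, Spezzano, Subrahmanian and Faloutsos assigns two scores to each vertex of a finite directed network with edge weights in $[-1,1]$. Their main theorem says that after $t$ iterations, fairness is within $2^{-t}$ of its limit and goodness is within $2^{1-t}$. We give a short, self-contained proof with the same constants, including the existence of the limit and the uniqueness of the solution. The proof looks at the list of all iterates at once. Applying one iteration to every member of this list halves our bound on its width, yet only deletes its first entry. Convergence and the error bound are then the same inequality. No fixed-point theorem or geometric series is needed.**

## I. Introduction

A weighted signed network (WSN) records who rates whom, and how favorably. On a trading platform, for example, A may give B a rating of $0.9$ while C gives B a rating of $-0.5$. To judge B we would like to know how reliable A and C are, and to judge their reliability we would like to know what B deserves. Kumar et al. [1] call these two quantities *fairness* and *goodness*. Their algorithm FGA updates each from the other in turn, and their Convergence Theorem bounds the error after any number of updates.

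In this paper we simplify the proof of that theorem. The error is usually bounded by comparing the current iterate with the limit, so a complete proof must first construct the limit by a separate argument. *We compare the current iterate with all later iterates instead.* This takes no extra work, and it shows that all fairness scores of a vertex from time $t$ onward lie within $2^{-t}$ of one another. That statement is both the Cauchy criterion and the error bound, so the separate existence argument disappears.

For every finite WSN with weights in $[-1,1]$ we obtain:

(i) **Convergence.** The scores converge, with errors at most $2^{-t}$ for fairness and $2^{1-t}$ for goodness.

(ii) **Uniqueness.** The limit is the only real solution of the defining equations.

(iii) **Running time.** For a fixed tolerance, FGA runs in linear time if the stopping test is applied to each vertex. If the test sums over the vertices, the worst case has an extra logarithmic factor.

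## II. Related Work

**Convergence of Fairness and Goodness.** The proof printed in [1] substitutes one update into the other and estimates the resulting double sum three times: for a base case, for an induction step, and for uniqueness. It takes the existence of the final scores for granted and defers goodness to an online appendix. Lizurej et al. [2] quote the theorem in their study of attacks on FGA.

**Convergence of Reputation Systems.** Mishra and Bhattacharya [3] introduced a related pair of scores. Li et al. [4] then treated a general family whose member $L_1$-AVG, with decay constant $1/2$, has the same updates as FGA, and they note that their argument extends to signed weights. This is the closest complete proof we know. It bounds consecutive differences by induction, sums a geometric series to obtain a limit, and bounds the error by a second induction. Saúde et al. [5], working with positive ratings, express such iterations as contractions composed of two Lipschitz maps, which brings them under Banach's theorem [6].

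**Diameters in Fixed-Point Theory.** Shrinking diameters are a classical tool. Kolodner proved Banach's theorem by first applying Cantor's intersection theorem to bounded spaces (see Boyd and Wong [7]). Belluce and Kirk [8] studied the diameters of tails of orbits, and Ćirić [9] used orbit diameters to prove convergence.

We borrow this tool, and the one-step estimate in Lemma 1 is the one underlying [1] and [4]. *Our contribution is to combine them so that a single estimate gives the whole Convergence Theorem, for both scores and with its exact constants.*

## III. Preliminaries

A WSN is a triple $G=(V,E,W)$, where $V$ is finite and nonempty, $E\subseteq V\times V$, and $W:E\to[-1,1]$. We write $in(v)$ for the set of vertices that rate $v$, $out(u)$ for the set of vertices that $u$ rates, and $\operatorname{avg}$ for the arithmetic mean.

The *width* of a finite or infinite list of functions $x_0,x_1,\ldots:V\to\mathbb R$ measures how far two members can disagree at a vertex:

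$$\operatorname{width}(x_0,x_1,\ldots)=\sup_{r,s,u}|x_r(u)-x_s(u)|.$$

Beyond elementary rules for limits, we use only the fact that a Cauchy sequence of real numbers converges.

## IV. Algorithm: Fairness and Goodness Scores

### A. The Scores and the Iteration

Goodness $g$ and fairness $f$ are specified in [1] by

$$g(v)=\operatorname*{avg}_{u\in in(v)} W(u,v)\,f(u), \tag{1}$$

$$f(u)=1-\frac12\operatorname*{avg}_{v\in out(u)}|W(u,v)-g(v)|. \tag{2}$$

As in [2], we read (1) as $g(v)=1$ when $in(v)$ is empty, and (2) as $f(u)=1$ when $out(u)$ is empty.

FGA starts from $f^0=g^0=1$. One *iteration* computes $g^{t+1}$ from $f^t$ by (1), and then $f^{t+1}$ from $g^{t+1}$ by (2). We regard these sequences as defined for all $t\ge0$.

Given a tolerance $\epsilon$, two stopping tests appear in [1]. The *vertexwise test*, described in the text there, stops when no score has changed by more than $\epsilon$. The *summed test*, used in the pseudocode, stops when the total absolute changes in $f$ and in $g$ are each at most $\epsilon$.

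*Example 1:* Let $a$ and $b$ rate $v$ with weights $1$ and $0$, and let there be no other edges. Then $g^{t+1}(v)=f^t(a)/2$ and $f^{t+1}(a)=\frac12+\frac14f^t(a)$. The fairness of $a$ runs through $1,\frac34,\frac{11}{16},\ldots$ toward $\frac23$, and it changes by $4^{-k}$ in iteration $k$. □

### B. Algorithm Analysis

The following statements hold for every WSN as defined in Section III. ***Appendix A proves them in full.***

*Theorem 1 (**Convergence**):* The limits $f^\infty=\lim f^t$ and $g^\infty=\lim g^t$ exist and satisfy (1) and (2). For all $t\ge0$ and $u\in V$,

$$|f^\infty(u)-f^t(u)|\le\frac1{2^t},\qquad |g^\infty(u)-g^t(u)|\le\frac1{2^{t-1}}.$$

*Theorem 2 (**Uniqueness**):* The pair $(f^\infty,g^\infty)$ is the only real-valued solution of (1) and (2).

*Proposition 1 (**Running Time**):* Let $0<\epsilon\le1$. FGA stops within $2+\lceil\log_2(1/\epsilon)\rceil$ iterations under the vertexwise test, and within $2+\lceil\log_2(|V|/\epsilon)\rceil$ iterations under the summed test. Each iteration takes $O(|V|+|E|)$ arithmetic operations.

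For fixed $\epsilon$ and no isolated vertices, the vertexwise test thus gives the $O(|E|)$ bound stated in [1]. Under the summed test the logarithm cannot be removed. On $n$ disjoint copies of Example 1, the total change of $f$ in iteration $k$ is at least $n4^{-k}$, so at least $\log_4(n/\epsilon)$ iterations are needed.

### C. Comparison to Earlier Proofs

Every complete proof discussed here uses the range of the scores and the one-step estimate. Table I shows how the proofs differ.

TABLE I. WHAT EACH PROOF OF CONVERGENCE AND UNIQUENESS USES.

| | Printed proof in [1] | Li et al. [4] | Via Banach's theorem | This paper |
|---|---|---|---|---|
| Existence of the limit | assumed | separate argument | cited | same inequality as the error bound |
| Times the one-step estimate is carried out | 3 | 5 | 1 | 1 |
| Inductions bounding distances | 1 | 2 | 1, plus 1 in the theorem's textbook proof | 1 |
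| Geometric series | no | yes | in the theorem's textbook proof | no |

The shortest alternative we know is to check that an iteration is a $\frac12$-contraction of the complete metric space $[0,1]^V$ and to cite Banach's theorem. The usual a priori estimate then bounds the fairness error by $2^{1-t}\max_u|f^1(u)-f^0(u)|$. This can exceed the bound of Theorem 1 by a factor approaching two: if $n$ users rate a single vertex $+1$ and one user rates it $-1$, the dissenter's fairness drops from $1$ to $1/(n+1)$ in the first iteration. To get the stated constant, one therefore adds an induction on the distance to the fixed point.

*Our proof keeps only that last induction.* Because it is run on the later iterates, it does not need the fixed point beforehand, and the appeal to Banach's theorem can be dropped.

## V. Conclusion

For finite networks with weights in $[-1,1]$, this paper provides:

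• **One inequality:** A bound on the width of the remaining iterates gives the existence of the limit, both error bounds of [1], and the number of iterations under either stopping test.

• **A self-contained argument:** Convergence and uniqueness follow from the triangle inequality and the Cauchy criterion for real sequences.

## References

[1] S. Kumar, F. Spezzano, V. S. Subrahmanian, and C. Faloutsos, "Edge weight prediction in weighted signed networks," in *ICDM*, 2016.

[2] T. Lizurej, T. Michalak, and S. Dziembowski, "On manipulating weight predictions in signed weighted networks," in *AAAI*, 2023.

[3] A. Mishra and A. Bhattacharya, "Finding the bias and prestige of nodes in networks based on trust scores," in *WWW*, 2011.

[4] R.-H. Li, J. X. Yu, X. Huang, and H. Cheng, "A framework of algorithms: Computing the bias and prestige of nodes in trust networks," arXiv:1207.5661, 2012.

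[5] J. Saúde, G. Ramos, L. Boratto, and C. Caleiro, "A robust reputation-based group ranking system and its resistance to bribery," arXiv:2004.06223, 2020.

[6] S. Banach, "Sur les opérations dans les ensembles abstraits et leur application aux équations intégrales," *Fund. Math.*, vol. 3, 1922.

[7] D. W. Boyd and J. S. W. Wong, "Another proof of the contraction mapping principle," *Canad. Math. Bull.*, vol. 11, 1968.

[8] L. P. Belluce and W. A. Kirk, "Fixed-point theorems for certain classes of nonexpansive mappings," *Proc. Amer. Math. Soc.*, vol. 20, 1969.

[9] Lj. B. Ćirić, "A generalization of Banach's contraction principle," *Proc. Amer. Math. Soc.*, vol. 45, 1974.

## Appendix A: Proofs

*Lemma 1 (**Halving**):* Apply one iteration to each member of a list of real-valued fairness functions of width at most $\delta$. The resulting goodness list has width at most $\delta$, and the new fairness list has width at most $\delta/2$.

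*Proof:* Take two members, and let $\Delta$ denote the difference between their corresponding values. Since $|W|\le1$ and $\big||w-a|-|w-b|\big|\le|a-b|$, equations (1) and (2) give

$$|\Delta g(v)|\le\operatorname*{avg}_{u\in in(v)}|\Delta f(u)|\le\delta,\qquad |\Delta f_{\rm new}(u)|\le\frac12\operatorname*{avg}_{v\in out(u)}|\Delta g(v)|\le\frac\delta2.$$

Where $in(v)$ or $out(u)$ is empty, the corresponding difference is $0$. ∎

**Proof for Theorem 1: Convergence.**

*Proof:* If $f$ takes values in $[0,1]$, then (1) returns values in $[-1,1]$, and (2) in turn returns values in $[0,1]$. All iterates therefore lie in these ranges, which gives the case $t=0$ of

$$\operatorname{width}(f^t,f^{t+1},\ldots)\le2^{-t},\qquad \operatorname{width}(g^t,g^{t+1},\ldots)\le2^{1-t}. \tag{3}$$

Applying one iteration to each of $f^t,f^{t+1},\ldots$ produces the lists $g^{t+1},g^{t+2},\ldots$ and $f^{t+1},f^{t+2},\ldots$. So Lemma 1 carries (3) from $t$ to $t+1$, and (3) holds for all $t$.

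By (3), the two score sequences of each vertex are Cauchy, and their limits lie within $2^{-t}$ and $2^{1-t}$ of their respective $t$-th terms. The updates are continuous, so the limits satisfy (1) and (2). ∎

**Proof for Theorem 2: Uniqueness.**

*Proof:* We use the maximum-difference argument of [1] and [4]. Let $(f,g)$ be a real solution. The two-member list $f,f^\infty$ has finite width $\delta$ and is unchanged by an iteration, so $\delta\le\delta/2$ by Lemma 1. Hence $f=f^\infty$, and (1) gives $g=g^\infty$. ∎

**Proof for Proposition 1: Running Time.**

*Proof:* By (3) with $t=k-1$, iteration $k$ changes each score by at most $2^{2-k}$. The vertexwise test is therefore met once $2^{2-k}\le\epsilon$, and the summed test once $|V|\,2^{2-k}\le\epsilon$. An iteration, including its test, handles each vertex and each edge a constant number of times. ∎
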